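# The Speed That Identical Robots Need for Bandit Submodular Tracking in Oblivious Environments, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast must robots move to compete with a team that knows the future? We consider $n$ identical robots that walk on a known $K$-vertex graph and can evaluate a time-varying monotone submodular objective only where they stand. The environment is arbitrary but oblivious, and a single robot earns at most $1$ per round. The benchmark is the best joint *trajectory* in hindsight of a team that is $s$ times slower. For every connected graph and every team size, we determine the necessary speed advantage $s$ up to polylogarithmic factors. It is the *team density* $\Gamma_n$: the largest number of vertices within distance $r$ of $n$ centers, divided by $nr$, maximized over $r$ and taken to be at least $1$. With $s=\Gamma_n\,\mathrm{poly}(\varepsilon^{-1}\log K)$, our algorithm earns in the long run a $1-1/e$ fraction of the benchmark, less $\varepsilon$ per robot per round. Conversely, no algorithm guarantees more than an $O(s/\Gamma_n)$ fraction. For fixed small $\varepsilon$, the advantage needed is thus at most polylogarithmic in a corridor and is $\tilde\Theta(\sqrt{K/n})$ on a square grid with $n\le K$. The polylogarithmic factors have large degree.

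## I. Introduction

Robots with a limited field of view learn where targets are only by going there. Xu, Lin, and Tzoumas [1] model such tasks as the online problem

$$\max_{a_{1,t},\dots,a_{n,t}}\ f_t(\{a_{1,t},\dots,a_{n,t}\}),\qquad t=1,2,\dots,$$

where $f_t$ is submodular, unknown in advance, and observable only on executed actions. They ask how quickly robots must act to perform as though they knew the future. Their Bandit Sequential Greedy (BSG) algorithm has a stated $1/2$-approximate tracking regret of $\tilde O(\sqrt{TnK(\Delta+n)})$ over $T$ rounds, with $K$ actions per robot and $\Delta$ changes of the optimal actions. Later work treats delays [2] and predictions [3], and reaches the factor $1-1/e$ with richer feedback [4]. For robots that move, two obstacles remain.

*a) Myopic Benchmarks:* When actions are motion primitives, as in the experiments of [1], the optimal action is the best next step from the robots' current positions. A team that has lost every target may therefore have zero regret. The comparison one wants is with entire trajectories, in the spirit of policy regret [5].

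*b) Search and Travel:* One could take the actions to be locations instead. But the robots would then have to jump across the map in one round. Moreover, switching-regret bounds, from EXP3.S [6] to the recent parameter-free bound of [7], charge for all $K$ locations whenever the benchmark takes one step. They become informative only when the benchmark is about $K$ times slower than the learner. The bandit algorithm of [8] accounts for travel but competes with a stationary benchmark. Algorithms for metrical task systems compete with moving benchmarks at polylogarithmic cost [9], but observe the whole map.

**Goal.** We seek the speed advantage needed to compete with trajectories under both bandit feedback and a speed limit, as a function of the map and the team size. To our knowledge, this quantity has not been characterized before.

**Contributions.** We introduce *Roaming Sequential Greedy* (RSG), which uses the same function evaluations as BSG. For identical robots in oblivious environments we prove:

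- *Approximation Performance:* RSG earns a $1-(1-1/n)^n$ fraction of the value of any joint trajectory, up to additive terms. These are $O(\varepsilon)$ per robot per round, a start-up term, and $\Gamma_n\,\mathrm{poly}(\varepsilon^{-1}\log K)$ per edge that the benchmark traverses (Theorem 2).
- *Fundamental Limit:* On every connected graph and for every $n$, a speed advantage of $\Omega(\Gamma_n)$ is necessary (Theorem 3).

For heterogeneous robots we obtain the factor $1/2$, with $\Gamma_1$ in place of $\Gamma_n$ (Corollary 2). Two ideas drive the upper bound.

*1)* A single robot can track along a corridor at polylogarithmic cost (Theorem 1). Nesting bandit algorithms, as in bandit-over-bandit schemes [10], would multiply the search cost at every spatial scale. Our search instead scans each region once and keeps a short list. If the right region is crowded off the list, then many regions are just as good, and a small random sample earns the reward. Peng and Rubinstein [11] use a related dichotomy for fixed experts with limited memory. We make it recursive, with errors that add across scales.

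*2)* A team can share the search. By submodularity, what an earlier robot gains in a region is an optimistic estimate of what a later robot would gain by following the benchmark there. This is the principle of lazy greedy evaluation [12]. We show that the excess optimism telescopes over the team. In effect, each robot receives full information about all regions.

We also use the greedy analysis of [13] in its online form [14], and the random partitions of [15]. For $n=1$, the team density is essentially the local density from the study of graph bandwidth [16].

## II. Bandit Submodular Coordination against Trajectories

We use the notation:

- $[n]=\{1,\dots,n\}$, and $\log$ has base $2$;
- $f(a\mid\mathcal A)=f(\mathcal A\cup\{a\})-f(\mathcal A)$;
- $\mathcal B(\mathcal S,r)$ is the set of vertices within distance $r$ of the set $\mathcal S$.

**Map.** $G$ is a known connected undirected graph with vertex set $\mathcal V$, size $K\ge2$, and diameter $D$.

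**Robots.** In each round, each robot stays in place or crosses one edge. Initial positions are arbitrary, and robots may share a vertex. Robot $i$ is at $a_{i,t}$ in round $t$. We write $\mathcal A_{i,t}=\{a_{1,t},\dots,a_{i,t}\}$ and $\mathcal A_t=\mathcal A_{n,t}$.

**Objective Function.** Each $f_t:2^{\mathcal V}\to\mathbb R$ is non-decreasing and submodular, with $f_t(\emptyset)=0$ and $f_t(\{v\})\le1$. All marginal gains therefore lie in $[0,1]$.

**Bandit Feedback.** After moving, the robots may evaluate $f_t$ on subsets of $\mathcal A_t$ and communicate.

**Assumption 1** (Oblivious Environment). *The sequence $f_1,f_2,\dots$ is fixed before the robots start.*

**Definition 1** (Trajectory Regret). *A benchmark consists of $n$ walks $(o_{i,t})_{t\in[T]}$, with waiting allowed. Let $\mathcal O_t=\{o_{1,t},\dots,o_{n,t}\}$, and let $L$ be the total number of edge traversals. The benchmark is $s$-slow if consecutive moves of each walk are at least $s$ rounds apart. With $\alpha_n=1-(1-1/n)^n\ge 1-1/e$,*

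$$\mathrm{Regret}_T=\alpha_n\sum_{t=1}^T f_t(\mathcal O_t)-\mathbb E\sum_{t=1}^T f_t(\mathcal A_t).$$

**Problem 1** (Necessary Speed Advantage). *Find the least positive integer $s=s^\star(\varepsilon)$ for which some algorithm has $\limsup_{T\to\infty}\sup\mathrm{Regret}_T/(nT)\le\varepsilon$. The supremum is over environments and $s$-slow benchmarks.*

**Definition 2** (Team Density).

$$\Gamma_n=\max\Big\{1,\ \max_{|\mathcal S|\le n,\ r\in\{1,2,\dots\}}\frac{|\mathcal B(\mathcal S,r)|}{nr}\Big\}.$$

**Remark 1** (Adaptive Environments). Unlike the myopic benchmark of [1], ours requires a restriction such as Assumption 1. Take one robot on a graph of maximum degree $d$. An adaptive environment can put reward $0$ on every vertex that the robot can reach next, and $1$ elsewhere. The robot earns nothing, while some fixed vertex earns at least $(1-(d+1)/K)T$.

## III. Roaming Sequential Greedy (RSG) Algorithm

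We first give the single-robot subroutine and then the team algorithm. Throughout, $\varepsilon\in(0,1/2]$. We use two standard learners for $A$ options and $m$ plays, with rewards in $[0,1]$ fixed in advance:

- EXP3 uses bandit feedback and has expected regret at most $2\sqrt{mA\ln A}$ [17, Theorem 11.1].
- Hedge uses full feedback and has expected regret at most $\sqrt{(m/2)\ln A}$ [18, Theorem 2.2].

### A. The Track Algorithm for One Robot in a Corridor

Here one robot walks on a path with $\ell$ positions. It observes an oblivious reward $r_t(\cdot)\in[0,1]$ at its own position. Set

$$k=\lceil14(\log\ell+2)/\varepsilon\rceil,\qquad B=k^{27},\qquad F=(1+1/k)B,$$

and let $h$ be the least positive integer with $B^{h-1}\ge\ell$.

**Zones.** Shift the path $\{0,\dots,\ell-1\}$ by a uniform integer in $[0,B^{h-1})$, and regard it as part of $[0,B^h)$. A position outside the path stands for the nearest endpoint. The *level-$j$ zones* are the aligned intervals of $B^j$ positions. For $j\ge1$, the $B$ children of a level-$j$ zone are divided into $k^6$ *parts* of $k^{21}$ children each.

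**Blocks.** A *level-$0$ block* consists of $kB$ *working rounds*. A level-$j$ block consists of $F$ sub-blocks of level $j-1$, each preceded by $B^j$ transfer rounds. The sub-blocks form $k$ consecutive *phases* of equal size.

A level-$j$ routine operates in one level-$j$ zone for one level-$j$ block, with fresh randomness. It uses the transfer rounds to walk to the child it needs next. Its *earning* is its mean reward over the working rounds.

**Threads.** A level-$j$ routine opens *threads* on children of its zone. A thread on a child $Y$ has $k^6$ *scouting jobs*. Each job takes one sub-block and runs $\mathrm{Scout}_{j-1}$ on a different part of $Y$. For $j=1$, the jobs idle and output $\emptyset$. In phase $p$, the thread's *arm* is the routine $\mathrm{Follow}_{j-1}(Y,H)$, where $H$ is the union of its jobs' outputs from earlier phases.

> **Algorithm 1: Track.**
>
> $\mathrm{Scout}_j(\text{part})$, for $j\ge1$:
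> 1. Open one thread on each child in the part. Give each thread $k^5$ additional *test jobs*, each of which runs its current arm for one sub-block.
> 2. Assign the $k^{21}(k^6+k^5)=F$ jobs to sub-blocks by a uniformly random bijection.
> 3. For each phase, output the $k^{10}$ children with the largest total test earning in that phase.
>
> $\mathrm{Follow}_j(Z,H)$, where $H$ is a set of at most $k^{17}$ children of $Z$:
> 1. If $j=0$, stay at the position $Z$. Otherwise do steps 2–4.
> 2. Open $k^2$ threads on each member of $H$. Open $k^{19}$ more threads on independent uniformly random children of $Z$.
> 3. Assign their scouting jobs to sub-blocks by a uniformly random injection.
> 4. In the remaining sub-blocks of each phase, run a fresh EXP3 over the threads' arms.
>
> Main loop: in each level-$h$ block, run $\mathrm{Follow}_h$ on $[0,B^h)$, with $H$ its first two children.

Scout outputs at most $k^{11}$ children, so a thread collects at most $k^{17}$, as Follow requires. The important feature is that $F$ exceeds $B$ only by the factor $1+1/k$. The time spent per position thus grows by only a constant factor over all levels.

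**Theorem 1** (Performance of Track). *For every oblivious reward sequence, every $T$, and all positions $o_1,\dots,o_T$, Track's positions $a_t$ satisfy*

$$\mathbb E\sum_t r_t(a_t)\ \ge\ \sum_t r_t(o_t)-\varepsilon T-6k^{83}\Big(\ell+\sum_{t<T}|o_{t+1}-o_t|\Big).$$

The proof is in Appendix A.

### B. The RSG Algorithm

Set

$$g=\lceil\log D\rceil,\quad \gamma=\lceil\Gamma_n\rceil,\quad c=\lceil3(g+1)^2/\varepsilon\rceil,\quad \ell_j=2(g+1)c\gamma2^j.$$

Let $P$ be the factor $6k^{83}$ of Theorem 1 for $\ell=2(g+1)K$, and set

$$\lambda=\lceil P\ell_0/\varepsilon\rceil,\qquad N=\lceil(g+1)^2\ln(3K)/\varepsilon^2\rceil.$$

The robots share the following structures.

**Clusters.** They draw nested partitions of $\mathcal V$ from the next lemma. It is a standard construction [15], whose proof we recall in Appendix B.

**Lemma 1.** *There are random nested partitions into clusters at levels $g,\dots,0,-1$, where level $g$ is $\{\mathcal V\}$ and level $-1$ consists of singletons, such that:*

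- *each cluster of level $j\ge0$ induces a connected subgraph of radius at most $2^j$;*
- *for each edge $e$, the lowest level $\mathrm{lev}(e)$ at which its ends share a cluster satisfies $\mathbb E\,2^{\mathrm{lev}(e)}\le4(g+1)\ln(2K)$.*

**Tours.** The *tour* of a singleton is the trivial walk. The tour of any other cluster walks around a spanning tree of that cluster. On first entering each child, it inserts the child's tour, started at the entry vertex. By induction, the tour of a level-$j$ cluster $Q$ has at most $2(j+1)(|Q|-1)$ steps. We view it as a path with at most $2(g+1)|Q|$ positions.

**Cells.** A cluster $Q$ of level $j\ge0$ is *large* if $|Q|>c\gamma2^j$. Large clusters and their ancestors are *marked*. Cut the tour of each marked level-$j$ cluster every $\ell_j$ positions, with a uniformly random offset. The segments are the cluster's *cells*. The *options* of a marked cluster are its cells and its marked children. This defines a tree whose leaves are the cells.

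**Slots.** A *level-$j$ slot* consists of $2^{j+1}$ *relocation rounds* followed by a *body*. The body has $\lambda$ rounds if $j=0$, and consists of two level-$(j-1)$ slots otherwise. Time is a sequence of level-$g$ slots. Successive groups of $N$ level-$j$ slots are the *level-$j$ windows*.

> **Algorithm 2: RSG, for robot $i$.**
>
> If no cluster is large, run Track on the tour of $\mathcal V$ in all rounds, with rewards $f_t(\cdot\mid\mathcal A_{i-1,t})$. Otherwise, treat all rewards and reports as $0$ in relocation rounds, and proceed as follows.
>
> 1. *Choose.* For every marked level-$j$ cluster, maintain a Hedge over its options, restarted in each level-$j$ window. Draw an option at the start of every level-$j$ slot, whether or not the robot is in that cluster.
> 2. *Move.* Follow the chosen options down from $\mathcal V$. At a level-$j$ cluster, use the slot's relocation rounds to walk into the chosen option. If it is a cell, the robot is *assigned* to it. The robot then runs a fresh Track on the cell throughout the body, with rewards $f_t(\cdot\mid\mathcal A_{i-1,t})$.
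> 3. *Collect reports.* For each cell $z$, let $i'<i$ be the highest-indexed predecessor assigned to $z$ in round $t$. Set $\rho_{i,t}(z)=f_t(a_{i',t}\mid\mathcal A_{i'-1,t})$, or $\rho_{i,t}(z)=1$ if there is no such robot. For a marked cluster $Q$, let $\rho_{i,t}(Q)$ be the report of the option that robot $i$ chose at $Q$.
> 4. *Update.* After each level-$j$ slot, give each level-$j$ Hedge the slot's mean report for every option.

The relocation is feasible because a level-$j$ cluster has diameter at most $2^{j+1}$. No robot uses information from a higher-indexed robot. Each robot therefore faces an oblivious environment once its predecessors' randomness is fixed.

## IV. Performance Guarantees of RSG

### A. Computational Complexity of RSG

In each round, robot $i$ makes the single evaluation $f_t(\mathcal A_{i,t})$. It receives its predecessors' positions, assignments, and gains. The remaining computation per round is polynomial in $n$, $K$, and $1/\varepsilon$. RSG needs neither $T$ nor $L$.

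### B. Approximation Performance of RSG

**Theorem 2** (Approximation Performance). *There is an absolute constant $C$ such that, for $n$ identical robots under Assumption 1, RSG guarantees for every $T$ and every benchmark*

$$\mathrm{Regret}_T\ \le\ 5\varepsilon nT+C\,\Gamma_n\,(\varepsilon^{-1}\log K)^{91}\,(L+nD).$$

The proof is in Appendix B.

**Remark 2** (The Factor $1-1/e$). With polynomially many evaluations per round, no constant above $1-1/e$ can replace $\alpha_n$ for all $n$. To see this, take a complete graph, a constant $f_t$ whose largest singleton value is $1$, and $\varepsilon$ a small multiple of $1/n$. A larger constant would beat $1-1/e$ under a cardinality constraint with polynomially many value queries, which is impossible [19].

### C. Fundamental Limit

**Theorem 3** (Necessary Speed). *Suppose $\Gamma_n\ge2$, and let $s\ge1$ be an integer. For every algorithm and arbitrarily large $T$, there are an oblivious environment and an $s$-slow benchmark with*

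$$\sum_t f_t(\mathcal O_t)=\frac{nT}2,\qquad \mathbb E\sum_t f_t(\mathcal A_t)\le\frac{32s}{\Gamma_n}\cdot\frac{nT}2.$$

**Corollary 1** (Answer to Problem 1). *For identical robots under Assumption 1, every connected graph, every $n$, and $0<\varepsilon\le1/4$,*

$$\Gamma_n/256\ \le\ s^\star(\varepsilon)\ \le\ O\big(\Gamma_n(\varepsilon^{-1}\log K)^{92}\big).$$

**Corollary 2** (Heterogeneous Robots). *Let robot $i$ and benchmark walk $i$ move on their own connected graph $G_i$, with at most $K$ vertices and diameter $D_i$. Let that walk traverse $L_i$ edges. Let the $f_t$ be as in Section II, on the disjoint union of the vertex sets. Under Assumption 1, some algorithm guarantees*

$$\mathbb E\sum_t f_t(\mathcal A_t)\ge\frac12\sum_t f_t(\mathcal O_t)-5\varepsilon nT-C(\varepsilon^{-1}\log K)^{91}\sum_i\Gamma_1(G_i)(L_i+D_i).$$

These three results are proved in Appendix C.

## V. Consequences for Multi-Target Tracking

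Fix $\varepsilon\le1/4$ and $n\le K$, and consider identical robots tracking targets that do not react to them.

**Corridors and Perimeters.** On a path or a cycle, $\Gamma_n\le3$. A polylogarithmic speed advantage suffices, even for one robot.

**Open Terrain.** On a square grid with four or eight motion primitives,

$$|\mathcal B(\mathcal S,r)|\le\min\{K,9nr^2\}\le3r\sqrt{Kn}.$$

Evenly spaced centers cover the grid with $r=O(\sqrt{K/n})$. Hence $s^\star=\tilde\Theta(\sqrt{K/n})$.

**Freely Steerable Sensors.** On the complete graph, $\Gamma_n=K/n$. The necessary re-selection frequency is $\tilde\Theta(K/n)$ times the benchmark's.

## VI. Conclusion

**Summary.** For identical robots in oblivious environments, the team density determines, up to polylogarithmic factors, the speed needed to compete with trajectories chosen in hindsight.

**Limitations.** (i) The exponents are large, so the result identifies a threshold and does not give a practical controller. No simulations were run. (ii) The guarantee has an additive error, and its dependence on $\varepsilon$ is not claimed to be optimal. (iii) Each robot hears from all its predecessors. (iv) Evasive targets are excluded, for the reason in Remark 1.

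**Future Work.** It remains open whether heterogeneous robots can reach $1-1/e$ at the speeds of Corollary 2.

## Appendix A: Proof of Theorem 1

Write $\delta=1/k$. Since $h\le\log\ell+2$, we have $14h\delta\le\varepsilon$ and $h+1\le k$. Also $k\ge56$.

Call a level-$0$ block *clean* if, for every $j\in\{0,\dots,h\}$, the sequence $o$ stays in one zone of level $\max\{j-2,0\}$ throughout the enclosing level-$j$ block. For a block or phase $I$, let $x(I)$ be the mean of $r_t(o_t)$ over its working rounds, counting rounds of unclean blocks as zero.

Let $v(Z,H,I)$ be the expected earning of $\mathrm{Follow}(Z,H)$ in block $I$, and let $\underline v(Z,I)=\min_H v(Z,H,I)$. Let $q(Y,I)$ be the probability that Scout, run in $I$ on the part containing $Y$, outputs $Y$. These quantities do not depend on earlier play, because the rewards are oblivious and each routine uses fresh randomness.

The next lemma says that a correct hint recovers the benchmark's reward. It also says that the chance of finding that hint is at least the reward missed without it.

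**Lemma 2.** *Fix the shift and let $1\le j\le h$. Suppose that $o$ stays in a child $Y$ of a level-$j$ zone $Z$ throughout a level-$j$ block $I$. Then*

*(i) $v(Z,H,I)\ge x(I)-13j\delta$ whenever $Y\in H$;*

*(ii) $q(Y,I)\ge x(I)-\underline v(Z,I)-13j\delta$.*

*Proof.* We induct on $j$. Both claims are trivial if $x(I)=0$, so assume $x(I)>0$. A bar denotes an average over the $k$ phases.

For a thread, let $V_p$ be the expected earning of its phase-$p$ arm, averaged over all sub-blocks of phase $p$. This random variable is determined by the thread's child and its scouting outputs. In both routines, a thread's scouting jobs occupy a uniformly random tuple of distinct sub-blocks. Hence the law of $V_p$ for a thread on a given child is the same in Scout and in Follow.

Let $\theta_p$ be the least $\theta\ge0$ such that a thread on a uniformly random child has $\Pr[V_p>\theta]\le k^{-18}$. By minimality, such a thread also has $\Pr[V_p\ge\theta_p]\ge k^{-18}$.

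*Step 1: What Follow earns.* Follow has $A\le2k^{19}$ threads. Their scouting jobs occupy at most $2k^{25}\le\delta F$ sub-blocks. Condition on the threads, their schedules, and their scouting outputs, none of which depend on EXP3. Drawing each arm's randomness for each sub-block in advance gives EXP3 a fixed reward table. Its expected regret in a phase is at most $2\sqrt{(F/k)A\ln A}\le\delta F/k$. Therefore

$$v(Z,H,I)\ge\frac1k\sum_p\mathbb E\max_{\text{threads}}V_p-2\delta.\tag{1}$$

Consider a family of identically distributed threads in Follow, and let $M$ count those whose $V_p$ is at least a given number. Any two threads are distributed as two independent threads conditioned on having disjoint schedules. That event has probability at least $1-k^{12}/F\ge1/(1+\delta)$. Thus $\mathbb EM^2\le\mathbb EM+(1+\delta)(\mathbb EM)^2$, and Cauchy–Schwarz gives

$$\mathbb EM\ge k\ \Longrightarrow\ \Pr[M>0]\ge\frac{(\mathbb EM)^2}{\mathbb EM^2}\ge1-2\delta.\tag{2}$$

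Apply (2) to the $k^{19}$ random threads and the number $\theta_p$. Together with (1), this yields

$$\underline v(Z,I)\ge\bar\theta-4\delta.\tag{3}$$

*Step 2: What Scout outputs.* Fix a phase $p$ and a thread of Scout. Let $\hat V_p$ be $k^{-4}$ times the thread's total test earning in phase $p$. Condition on its scouting schedule and outputs. Its $k^5$ test sub-blocks are then a uniform sample without replacement from the other $F-k^6$ sub-blocks.

Give each sub-block a weight: the arm's expected earning there if it lies in phase $p$, and zero otherwise. The mean of all $F$ weights is $V_p/k$. We compare it with $\hat V_p/k$ in three steps:

- Removing the $k^6$ scouting sub-blocks changes the mean weight by at most $k^6/F\le k^{-2}$.
- The mean weight of the sample is within $k^{-2}$ of the remaining mean, except with probability $2e^{-2k}$.
- Given the sample, the test earnings are independent. So $\hat V_p/k$ is within $k^{-2}$ of the sample's mean weight, except with probability $2e^{-2k}$.

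The last two steps use Hoeffding's bound $2e^{-2m\xi^2}$ for a deviation $\xi$ in the mean of $m$ variables in $[0,1]$. It holds for independent variables and for sampling without replacement [20].

Since $4k^{21}e^{-2k}\le\delta$ for $k\ge56$, all threads satisfy $|\hat V_p-V_p|\le3\delta$ with probability at least $1-\delta$. The expected number of threads with $V_p>\theta_p$ is at most $Bk^{-18}=k^9$. By Markov's inequality, there are fewer than $k^{10}$ of them with probability at least $1-\delta$.

Suppose both events hold and the thread on $Y$ has value $V^Y_p>\theta_p+6\delta$. Then every thread that scores at least as high has $V_p>\theta_p$, so $Y$ is output. Hence, for every $p$,

$$q(Y,I)\ge\Pr[V_p^Y>\theta_p+6\delta]-2\delta.\tag{4}$$

*Step 3: A thread on $Y$.* Put $y_p=x(\text{phase }p)-13(j-1)\delta$.

Suppose $j\ge2$. Since $x(I)>0$, the sequence $o$ stays in one child $X$ of $Y$ throughout $I$. Let $u_p$ and $q_p$ be the averages of $\underline v(Y,J)$ and $q(X,J)$ over the sub-blocks $J$ of phase $p$. The job that scouts the part containing $X$ occupies a uniform sub-block. It therefore outputs $X$ before phase $p$ with probability $\pi_p=\delta\sum_{p'<p}q_{p'}$. The induction hypothesis gives

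$$V_p^Y\ge u_p\ \text{ always},\qquad \Pr[V^Y_p\ge y_p]\ge\pi_p,\qquad q_p\ge y_p-u_p.\tag{5}$$

If $j=1$, the arm stays at the benchmark's position. Then (5) holds with $u_p=V_p^Y\ge y_p$ and $q_p=\pi_p=0$.

*Step 4: Proof of (i).* In a phase with $\pi_p\ge\delta$, apply (2) to the $k^2$ threads on $Y$. This gives $\mathbb E\max V_p\ge y_p-2\delta$.

The phases with $\pi_p<\delta$ form an initial segment, over which $\delta\sum q_p\le2\delta$. In each of them, $\max V_p\ge y_p-q_p$ by (5). So (1) gives $v(Z,H,I)\ge\bar y-6\delta$, which implies (i).

*Step 5: Proof of (ii).* Put $d_p=y_p-\theta_p-6\delta\le1$. We claim that $q(Y,I)\ge\bar d-3\delta$.

If $u_p>\theta_p+6\delta$ for some $p$, then (4) and (5) give $q(Y,I)\ge1-2\delta$, which proves the claim. Otherwise $q_p\ge d_p$ for all $p$. If no $d_p$ is positive, the claim is trivial. In the remaining case, let $p^\star$ be the last phase with $d_{p^\star}>0$. By (4) and (5),

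$$q(Y,I)\ge\pi_{p^\star}-2\delta\ge\delta\sum_{p<p^\star}d_p-2\delta\ge\bar d-3\delta.$$

Combining the claim with (3) gives

$$q(Y,I)\ge\bar y-\bar\theta-9\delta\ge\bar y-\underline v(Z,I)-13\delta,$$

which is (ii). ∎

We now prove the theorem. The shifted path lies in the first two children of $[0,B^h)$. By Lemma 2(i), Track's expected earning in each complete level-$h$ block $I$ is at least $x(I)-13h\delta$. This also holds trivially when $x(I)=0$.

The block lengths satisfy $W_0=kB$ and $W_j=F(B^j+W_{j-1})$. Since $B\le F$ and $(1+1/k)^j\le e$,

$$W_j\le F^j(k+j)B\le6kB^{j+1}.$$

A level-$j$ block has $F^jkB$ working rounds, so transfers take at most an $h\delta$ fraction of it. The final incomplete block has at most $W_h\le6kB^3\ell$ rounds.

Split the motion of $o$ into unit steps. Over the random shift, a step crosses a boundary of level $\max\{j-2,0\}$ with probability $B^{-\max\{j-2,0\}}$. A crossing spoils at most one level-$j$ block. Summing over $j$, each step makes at most $6(h+1)kB^3\le6k^{83}$ working rounds unclean in expectation. Adding these losses proves Theorem 1. ∎

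## Appendix B: Proof of Theorem 2

*Proof of Lemma 1.* To split a level-$(j+1)$ cluster, with $j\ge0$, let $\beta=\ln(2K)/2^j$. If $\beta\ge1$, use singletons. Otherwise, repeatedly remove a ball around a remaining vertex, measuring distance in the remaining induced subgraph. The radii are independent, with $\Pr[R\ge r]=(1-\beta)^r$.

Consider the first ball that reaches an end of a given edge. By memorylessness, it misses the other end with probability at most $\beta$. At most $K$ radii are needed, and all are at most $2^j$ with probability at least $1/2$. Conditioning on this event bounds the radii and at most doubles the cut probability.

Thus $\Pr[\mathrm{lev}(e)=j]\le4\ln(2K)/2^j$ for $j\ge1$. The same bound is trivial for $j=0$. Summing over $j$ proves the lemma. ∎

We condition on the partitions until the last step. For a walk $o$, let $\Phi(o)$ be the sum of $2^{\mathrm{lev}(e)}$ over its edge traversals. Steps 1–4 treat the case in which some cluster is large.

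A level-$j$ slot has length $\Lambda_j=2^j(\lambda+2j+2)\le2\lambda2^j$. Relocation takes at most a fraction $2(g+1)/\lambda\le\varepsilon$ of each level-$g$ slot. Discard the final incomplete level-$g$ window, and set $f_t=0$ in relocation rounds. This can only lower the team's reward. It lowers the benchmark's reward by at most

$$\varepsilon nT+2nN\lambda2^g.\tag{6}$$

*Step 1: There are at most $\varepsilon n$ cells.* By Definition 2, any $n$ or fewer level-$j$ clusters have total size at most $n\gamma2^j$. So fewer than $n$ level-$j$ clusters are large. It follows that the large ones have total size at most $n\gamma2^j$ and number at most $n/c$.

A marked level-$j$ cluster $Q$ has at most $|Q|/(c\gamma2^j)+2$ cells. Large clusters therefore contribute at most $3n/c$ cells per level. There are at most $g(g+1)n/c$ other marked clusters, each with at most three cells. The total is at most $3(g+1)^2n/c\le\varepsilon n$.

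*Step 2: The optimism telescopes.* Define

$$U_i=\mathbb E\sum_t f_t(\mathcal A_{i,t}),\qquad \eta_i=\mathbb E\sum_t\rho_{i,t}(\mathcal V)-(U_i-U_{i-1}).$$

In a round without relocation, $\rho_{i,t}(\mathcal V)$ is robot $i$'s report for its own cell. Among the robots assigned to one cell, each robot's report is the previous robot's gain, or $1$ for the first robot. Sum report minus gain over those with index at least $i_0$. The sum telescopes and is at most $1$. Step 1 then gives

$$\sum_{i\ge i_0}\eta_i\le\varepsilon nT\qquad\text{for every }i_0\in[n].\tag{7}$$

*Step 3: The cost of the benchmark's moves.* The *home* of a vertex $v$ is the position at which $\{v\}$ is inserted in the tour of the lowest marked cluster containing $v$. Fix a walk $o$, and let $z_t$ be the cell containing the home of $o_t$.

Call a non-relocation round $t$ *settled* if the following holds for each marked cluster $Q$ above $z_t$. From the first to the last round of the window of $Q$'s level that contains $t$, the cells $z_{t'}$ all lie at or below a single option of $Q$.

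Windows of different levels are nested. Hence the settled rounds split into whole slots, apart from relocation rounds. In each such slot, $z_t$ is one fixed cell of a cluster of that slot's level. Also, a change of cell unsettles at most $N\Lambda_{j'}$ rounds, where $j'$ is the level of the lowest cluster above both cells.

Consider a traversal of an edge $e$ with $\mathrm{lev}(e)=j$. Let $Q$ be the level-$j$ cluster containing both ends.

- If $Q$ is marked, the traversal unsettles at most $N\Lambda_j$ rounds. If the two homes share a cell, it is a cell of $Q$, and they are at most $\ell_j$ apart.
- If $Q$ is unmarked, both homes lie in the tour of the same marked cluster, of some level $j'>j$. They lie within the inserted tour of $Q$, which has at most $\ell_j$ positions because $Q$ is not large. The random offset separates them with probability at most $\ell_j/\ell_{j'}=2^{j-j'}$.

In both cases, the traversal unsettles at most $2N\lambda2^j$ rounds in expectation. If it stays within a cell, it moves the home by at most $\ell_02^j$.

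*Step 4: The reports dominate the benchmark.* Fix the offsets, a robot $i$, and the randomness of its predecessors. The rewards given to the Hedge at $Q$ depend only on those predecessors and on robot $i$'s draws below $Q$. They do not depend on its draws at $Q$. By the choice of $N$, this Hedge loses at most $\varepsilon/(g+1)$ per round of a window against any fixed option.

If a window contains a settled round with $z_t$ below $Q$, then one option of $Q$ covers $z_t$ throughout that window. Compare with that option. If it is a marked child, repeat the argument in the child's two windows. A window without such a round needs no comparison, since reports are nonnegative. Over at most $g+1$ levels, this gives

$$\mathbb E\sum_t\rho_{i,t}(\mathcal V)\ge\mathbb E\sum_{t\text{ settled}}\rho_{i,t}(z_t)-\varepsilon T.\tag{8}$$

Now average over the predecessors, and consider one of the settled slots, with level $j$ and cell $z$. Condition on the history up to the start of its body. This fixes which robots are assigned to $z$. If no predecessor of $i$ is assigned, the reports outside relocation rounds equal $1$ and dominate every marginal gain.

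Otherwise, let $i'$ be the highest-indexed predecessor assigned to $z$. Condition also on all randomness of robots $1,\dots,i'-1$. The rewards $f_t(\cdot\mid\mathcal A_{i'-1,t})$ are now fixed, while robot $i'$ runs Track with fresh randomness. So Theorem 1 applies, with the homes of $o_t$ as the comparison sequence.

By submodularity, $f_t(o_t\mid\mathcal A_{i'-1,t})\ge f_t(o_t\mid\mathcal A_{i-1,t})$. Moreover, $P\ell_j\le\varepsilon\Lambda_j$. Hence

$$\mathbb E\sum_{t\in\text{slot}}\rho_{i,t}(z)\ge\mathbb E\sum_{t\in\text{slot}}f_t(o_t\mid\mathcal A_{i-1,t})-2\varepsilon\Lambda_j-P\cdot(\text{distance moved by the home}).$$

Sum over the settled slots and average over the offsets. Using (8), Step 3, and $P\ell_0\le\lambda$, we obtain for every walk $o$

$$U_i-U_{i-1}+\eta_i\ge\mathbb E\sum_t f_t(o_t\mid\mathcal A_{i-1,t})-3\varepsilon T-3N\lambda\big(\Phi(o)+2^g\big).\tag{9}$$

*Step 5: No large cluster.* In this case, leave $f_t$ unchanged and define homes in the tour of $\mathcal V$, which has at most $\ell_g$ positions. Traversing an edge $e$ moves the home by at most $\ell_{\mathrm{lev}(e)}$. Theorem 1, applied conditionally on the predecessors, gives (9) with $\eta_i=0$. Inequality (7) is then trivial.

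*Step 6: The greedy recursion.* Let $U^\star=\sum_t f_t(\mathcal O_t)$. Monotonicity and submodularity give

$$\sum_{m\in[n]} f_t(o_{m,t}\mid\mathcal A_{i-1,t})\ge f_t(\mathcal O_t)-f_t(\mathcal A_{i-1,t}).$$

Average (9) over the $n$ benchmark walks, and let $\bar\Phi$ be their mean value of $\Phi$. With $R=3\varepsilon T+3N\lambda(\bar\Phi+2^g)$, we get

$$U^\star-U_i\le(1-1/n)(U^\star-U_{i-1})+R+\eta_i.$$

Unrolling from $U_0=0$ gives

$$U_n\ge\alpha_nU^\star-nR-\sum_i(1-1/n)^{n-i}\eta_i.$$

The weights in the last sum are nonnegative and increase to $1$. That sum is therefore a convex combination of the suffix sums in (7), so it is at most $\varepsilon nT$. Adding (6) and averaging over the partitions,

$$\mathrm{Regret}_T\le5\varepsilon nT+5N\lambda\big(n\,\mathbb E\bar\Phi+n2^g\big).$$

Lemma 1 gives $n\,\mathbb E\bar\Phi=O(L\log^2K)$, and $2^g\le2D$. Finally, $N=O(\varepsilon^{-2}\log^3K)$ and $\lambda=O(\Gamma_n\varepsilon^{-85}\log^{86}K)$. This proves Theorem 2. ∎

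## Appendix C: Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* Choose $\mathcal S$ and $r$ with $|\mathcal S|\le n$ and $|\mathcal B(\mathcal S,r)|=nr\Gamma_n$. Put $u=\lfloor r\Gamma_n/2\rfloor\ge r\Gamma_n/4$. Assign each vertex of $\mathcal B(\mathcal S,r)$ to a nearest center. Cut each resulting class into sets of exactly $u$ vertices, discarding remainders. This gives at least $nr\Gamma_n/u-n\ge n$ disjoint sets, each of diameter at most $2r$ in $G$. Keep $n$ of them.

Let $\tau=2rs$, and let $T$ be a multiple of $2\tau$. In each period of $2\tau$ rounds, place one target uniformly in each set, independently. In the first $\tau$ rounds, let $f_t=0$. In the last $\tau$ rounds, let $f_t(\mathcal A)$ be the number of targets in $\mathcal A$. An $s$-slow benchmark reaches all targets during the first half of each period, and so earns $nT/2$.

The robots make $n\tau$ visits during the second half of a period. Reveal these visits one at a time. While fewer than $u/2$ vertices of a set have been visited, a new visit discovers its target with conditional probability at most $2/u$. At most $2n\tau/u$ sets ever have $u/2$ or more visited vertices. The expected number of discovered targets is therefore at most

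$$4n\tau/u\le32ns/\Gamma_n.$$

Each discovered target yields at most $\tau$. Summing over periods bounds the team's expected reward as claimed. Some fixed placement of the targets satisfies the same bound. ∎

*Proof of Corollary 1.* If $1\le s\le\Gamma_n/256$, then Theorem 3 gives $\mathrm{Regret}_T/(nT)\ge(1-1/e-1/8)/2>1/4$ for arbitrarily large $T$. For the upper bound, an $s$-slow benchmark has $L\le n(T/s+1)$. Apply Theorem 2 with accuracy $\varepsilon/6$. ∎

*Proof of Corollary 2.* Robot $i$ runs the one-robot RSG on $G_i$, with rewards $f_t(\cdot\mid\mathcal A_{i-1,t})$. These rewards are oblivious once the predecessors' randomness is fixed. Since $\alpha_1=1$, Theorem 2 shows that the robot's expected total gain is at least $\mathbb E\sum_t f_t(o_{i,t}\mid\mathcal A_{i-1,t})$, less the theorem's error term.

Sum over the robots. Their gains in round $t$ add up to $f_t(\mathcal A_t)$, while

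$$\sum_i f_t(o_{i,t}\mid\mathcal A_{i-1,t})\ge\sum_i f_t(o_{i,t}\mid\mathcal A_t)\ge f_t(\mathcal O_t)-f_t(\mathcal A_t).$$

Rearranging proves the claim. ∎
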